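# Penalised MLE deconvolution is rate-optimal for every error distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal rates for density deconvolution have been obtained one family of error distributions at a time, with estimators tuned to the family. We show that a single penalised maximum likelihood estimator, with its penalty parameter fixed at 1, is optimal for all error distributions at once. For compactly supported ordinary smooth densities, its risk is at most a constant times the minimax risk on an arbitrarily slightly longer interval. The constant depends on neither the sample size nor the errors, which may be discrete, heavy-tailed, heteroscedastic or of any scale. For bounded errors, a pure error sample as large as the data sample can replace the error distribution. At low signal-noise ratio we find the sharp rates for Laplace, beta and normal errors, and show that Fourier kernel estimators need polynomially or exponentially more data.

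## 1 Introduction

Many quantities can only be recorded with error. In the additive model we observe
$$Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n,$$
where all the $X_i$ and $\epsilon_i$ are independent, each $X_i$ has density $f$, and $\epsilon_i$ has distribution $\mu_i$. The deconvolution problem is to estimate $f$. Usually the $\mu_i$ equal a single distribution $\mu$, which is either known or represented by a sample of pure errors.

Most of the theory rests on the identity $\chi_Y=\chi_f\chi_\mu$ between characteristic functions, and so on assumptions about $\chi_\mu$. Carroll and Hall (1988) and Fan (1991) found the optimal rates when $\chi_\mu$ has no zeros and decays polynomially or exponentially. Meister (2007) showed that compact support of $f$ can improve the logarithmic rates. Hall and Meister (2007) and Delaigle and Meister (2011) allowed periodic zeros. Belomestny and Goldenshluger (2021) extended this to errors whose Laplace transform has a certain product form. Heteroscedastic errors were treated by Delaigle and Meister (2008), and pure error samples by Neumann (1997), Johannes (2009) and Comte and Lacour (2011).

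Cai, Gu and Kenney (2021) proposed maximising the log-likelihood minus a multiple of $\int (f'')^2$. This penalised MLE (P-MLE) is defined for any error distribution, including the empirical distribution of a pure error sample. It beat Fourier methods in most of their simulations, most clearly at low signal-noise ratio (SNR). Their theorem, however, concerns only the density of $Y$, assumes that $\mu$ is known, and gives the rate $(\log n/n)^{1/32}$. It leaves open whether a method that is defined for every error distribution is also a good method for every error distribution.

Later work on related estimators again treats particular families. Kent and Ruppert (2022) give rates for penalised least squares with normal, Cauchy and Laplace errors. Di Marzio et al. (2026) study a likelihood sieve with normal and ordinary smooth errors. Xiong, Ju and Rao (2026) study the nonparametric MLE with Laplace errors of growing scale.

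The closest precedents for our result are in linear models. Knapik, van der Vaart and van Zanten (2011) showed in a diagonal white noise model that a Gaussian prior of the right regularity is rate-optimal whatever the polynomial degree of ill-posedness. Juditsky and Nemirovski (2018) and Pathak, Wainwright and Xiao (2024) obtain near-minimax estimators for general linear operators. They do so by solving a design problem for each operator.

In this paper we prove that the P-MLE, with two modifications, is rate-optimal with no assumption on the errors and no tuning to them. The bounds are non-asymptotic and uniform over error distributions. This uniformity lets us apply them to an empirical error distribution, and to errors whose scale grows with $n$.

Section 2 defines the estimator and Section 3 settles the choices it involves. Section 4 states the main theorems and outlines the argument. Section 5 compares the estimator with Fourier methods, and Section 6 concludes. The proofs are in the appendix.

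## 2 Deconvolution based on a pooled penalised log-likelihood

Write $\chi_h(t)=\int e^{itx}h(x)\,dx$ and $\langle t\rangle=(1+t^2)^{1/2}$. Fix $s>3/2$ and $R\ge R_0$, where $R_0$ depends only on $s$. Let $\mathcal F(\ell)$ be the class of ordinary smooth densities on $[0,\ell]$:
$$\mathcal F(\ell)=\{f\text{ a density supported in }[0,\ell]:\ |\chi_f(t)|\le R\langle t\rangle^{-s}\text{ for all }t\}.$$
We choose units so that the true density lies in $\mathcal F(1)$. The smoothness penalty is
$$\psi(h)=\frac1{2\pi}\int |t|^{2s}|\chi_h(t)|^2\,dt .$$
For a compact interval $I$, called the *window*, let $\mathcal H(I)$ consist of the real square-integrable functions that vanish outside $I$ and have $\psi(h)<\infty$. Let $\mathcal H_0(I)$ be the subspace of those with integral zero.

For $s=2$ we have $\psi(h)=\int(h'')^2$, with $h=h'=0$ at the ends of $I$. These are the penalty and boundary conditions of Cai, Gu and Kenney. For suitable $R$, the class then contains any density on $[0,1]$ whose derivative has bounded variation on $\mathbb R$. This includes densities with corners, for which $\psi(f)=\infty$.

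Let $w$ be the uniform density on $I$. We simulate $n$ further observations $Y_i^*=X_i^*+\epsilon_i^*$, with $X_i^*\sim w$ and $\epsilon_i^*\sim\mu_i$, and pool them with the data. The latent density of the pooled sample is $(f+w)/2$. The estimator minimises the penalised negative log-likelihood
$$
J(h)=-\sum_{i=1}^n\Big[\log\{(h+w)*\mu_i\}(Y_i)+\log\{(h+w)*\mu_i\}(Y_i^*)\Big]+\frac\lambda2\psi(h) \tag{1}
$$
subject to
$$h\in\mathcal H(I),\qquad \int h=1,\qquad h+w\ge0 .$$
An observation at which $w*\mu_i$ vanishes is omitted. This has positive probability only if $\mu_i$ is misspecified. The criterion is strictly convex, coercive and lower semicontinuous on a closed convex set, so it has a unique minimiser.

## 3 Practical choices

### 3.1 Choosing the window

The window should be a little wider than the support. Fix any $\ell>1$, and put $\eta=(\ell-1)/3$ and $T=[\eta,2\eta]$. For $\tau\in T$, let $\hat f_\tau$ be the minimiser of (1) with window $[-\tau,\ell-\tau]$. We will show that for each $f$ most positions $\tau$ are good, so $\tau$ can be drawn uniformly from $T$.

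The positions can also be combined. Every $f\in\mathcal F(1)$ is bounded by $\bar R=(R/2\pi)\int\langle t\rangle^{-s}dt$. Let $\bar f_\tau$ be $\hat f_\tau$ restricted to $[0,1]$, with its values truncated to $[0,\bar R]$. Define $\check f$ to be a geometric median of these estimates, that is, a minimiser of
$$h\mapsto\int_T\|\bar f_\tau-h\|_2\,d\tau .$$

### 3.2 Non-negativity constraints

Pooling with a uniform sample is a familiar way to keep a density away from zero (Yang and Barron, 1999). Here it makes the non-negativity constraint inactive with high probability whenever accurate estimation is possible. The estimate itself may be slightly negative in places. Projecting it in $L^2$ onto the set of densities can only reduce its error.

### 3.3 Selecting $\lambda$

When the $\mu_i$ are known we take $\lambda=1$.

Suppose instead that $\mu_i=\mu$ is unknown and that we have an independent sample $e_1,\dots,e_m$ from $\mu$. We then use its empirical distribution $\hat\mu$, both in (1) and to simulate the $\epsilon_i^*$. Let $\hat L$ be the number of intervals $[k,k+1)$, $k\in\mathbb Z$, that contain a pure error. We take
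$$\lambda=\max(1,\ n\hat L/m). \tag{2}$$

## 4 Theory

For a window $I$ of length $\ell$ and $v\in\mathcal H_0(I)$, put
$$D_\mu(v)=\int\frac{(v*\mu)^2}{1_I*\mu}\,dy,\qquad \|v\|_I^2=\psi(v)+\frac1\lambda\sum_{i=1}^nD_{\mu_i}(v),$$
with $0/0=0$. Up to a constant factor, $D_\mu(v)$ is the Fisher information in direction $v$ at the uniform density. Define
$$r(\ell)=\int_I\ \sup_{0\ne v\in\mathcal H_0(I)}\frac{v(x)^2}{\|v\|_I^2}\,dx. \tag{3}$$
This is the trace of the inverse of the penalised information. It is non-decreasing in $\ell$. When all $\mu_i=\mu$, it depends on $n$ and $\lambda$ only through $N=n/\lambda$, and we write it as $r_N(\ell,\mu)$.

**Theorem 1.** *Let $\lambda=1$ and $0<\alpha<1$. The following hold for every $n$ and all probability distributions $\mu_1,\dots,\mu_n$ on $\mathbb R$. The constants $C,c>0$ depend only on $s,R,\alpha,\ell,\ell'$.*

*(a) Let $\ell>1$ and $f\in\mathcal F(1)$. For all $\tau\in T$ outside a set of measure at most $\alpha|T|$,*
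$$\mathbb E\min\big(1,\|\hat f_\tau-f\|_2^2\big)\le C\,r(\ell).$$
*Moreover $\mathbb E\|\check f-f\|_2^2\le C\,r(\ell)$.*

*(b) Let $\ell'\ge1$ and $0<\ell<\ell'$. For every estimator $\tilde f$, which may depend on the $\mu_i$, there is an $f\in\mathcal F(\ell')$ such that*
$$P\big(\|\tilde f-f\|_2^2\ge c\,r(\ell)\big)\ge1-\alpha .$$

*Consequently, whenever $1<\ell<\ell'$,*
$$\sup_{f\in\mathcal F(1)}\mathbb E\|\check f-f\|_2^2\ \le\ C\,\inf_{\tilde f}\sup_{f\in\mathcal F(\ell')}\mathbb E\|\tilde f-f\|_2^2 . \tag{4}$$

The length $\ell'$ can be as close to 1 as we like. Some margin is needed for any method that is not told the exact length of the support, because the minimax risk itself can jump. For example, let the errors be uniform on $\{1,\dots,n^2\}$. On $[0,1]$, each $X_i$ is the fractional part of $Y_i$. On any longer interval, moving a small bump of $f$ by one unit changes the distribution of each $Y_i$ by $O(n^{-2})$ in total variation, so no estimator is uniformly consistent.

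**Theorem 2.** *Let all $\mu_i$ equal an arbitrary unknown $\mu$, and let $\ell>1$ and $0<\alpha<1$. Compute $\hat f_\tau$ from $\hat\mu$, with $\lambda$ as in (2) and $\tau$ uniform on $T$. Put $L=\mathbb E\hat L$ and $N=\min(n,m/L)$. Then for every $f\in\mathcal F(1)$, with probability at least $1-\alpha$,*
$$\min\big(1,\|\hat f_\tau-f\|_2^2\big)\le C\,r_N(\ell,\mu),$$
*where $C$ depends only on $s,R,\alpha,\ell$.*

Note that $r_N\le(n/N)r_n$. If the errors lie in an interval of length $A$, then $L\le A+2$, so $m=n$ pure errors give the known-error rate. If the errors have an exponential moment, then $L=O(\log m)$. For every $\mu$ we have $L=o(m)$, so a large enough pure error sample always gives the known-error rate.

If the penalty is read as a Gaussian prior (Kimeldorf and Wahba, 1970), then $r(\ell)$ is the Bayes risk in a linearised model. Two things stand between this observation and Theorem 1. First, the information and the penalty have no common eigenbasis, so the worst-case bias could be far larger than the average bias. Second, the usual linearisation of a penalised likelihood (Cox and O'Sullivan, 1990) uses eigenvalue conditions that are unavailable for arbitrary errors. The proof has four steps.

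1. The second moments of a random translate of any $f\in\mathcal F(1)$ are dominated by those of the Gaussian prior. Convolution commutes with translation, so moving the window turns the worst case into the average case. (Coifman and Donoho (1995) averaged over translations in wavelet denoising, for a different purpose.)
2. The information also changes with the translation. A chaining argument removes this dependence, and shows that the linearised estimator has risk $O(r)$.
3. We build a multiscale basis that is orthonormal for $\|\cdot\|_I$ and whose fine scales are uniformly small, whatever the errors. It shows that the P-MLE is close to its linearisation.
4. A bounded product prior, whose Fisher information is at most a multiple of $\psi$, gives the lower bound.

## 5 Comparison with Fourier methods

In this section all $\mu_i$ equal a known $\mu$. By a *kernel estimator* we mean $\tilde f(x)=n^{-1}\sum_iK(x-Y_i)$, where $K\in L^2(\mathbb R)$ is non-random and may depend on $n,\mu,s,R$. This covers deconvolution kernels, spectral cut-offs and Fourier ridge estimators with their best deterministic tuning. Put
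$$F_n(\mu)=\int\frac{dt}{n|\chi_\mu(t)|^2+\langle t\rangle^{2s}},\qquad Q=\sup_y\mu([y,y+\ell])\le1 .$$

**Theorem 3.** *(a) For every $\mu$, every kernel estimator satisfies $\sup_{f\in\mathcal F(1)}\mathbb E\|\tilde f-f\|_2^2\ge cF_n(\mu)$.*

*(b) For every $\mu$ and $\ell>0$, we have $r_n(\ell,\mu)\le CF_{n/Q}(\mu)$.*

*(c) Let $\mu$ be the distribution of $\sigma\epsilon$, where $\sigma\ge1$ and $\epsilon$ is as in Table 1. For every $\ell>0$ and $n\ge3$,*
$$c\,k_{\rm lik}^{\,1-2s}\le r_n(\ell,\mu)\le C\,k_{\rm lik}^{\,1-2s},\qquad F_n(\mu)\ge c\,k_{\rm ker}^{\,1-2s}.$$

*The constants depend only on $s$, $\ell$ and the beta parameters.*

**Table 1.** Rates at noise scale $\sigma$. The beta parameters are integers with $1\le a\le b$.

| $\epsilon$ | $k_{\rm lik}$ | $k_{\rm ker}$ | P-MLE uniformly consistent if | Kernel estimator uniformly consistent only if |
|---|---|---|---|---|
| Laplace | $1+(n/\sigma^3)^{1/(2s+4)}$ | $1+(n/\sigma^4)^{1/(2s+4)}$ | $n\gg\sigma^3$ | $n\gg\sigma^4$ |
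| Beta$(a,b)$ | $1+(n/\sigma^a)^{1/(2s+2a)}$ | $1+(n/\sigma^{2a})^{1/(2s+2a)}$ | $n\gg\sigma^a$ | $n\gg\sigma^{2a}$ |
| Normal | $1+\dfrac{\log n}{\log(e\sigma^2\log n)}$ | $1+\dfrac{\sqrt{\log n}}{\sigma}$ | $\log n\gg\log(e\sigma)$ | $\log n\gg\sigma^2$ |

By (a) and (b), the P-MLE with $n$ observations is, up to a constant, at least as good as the best kernel estimator with $n/Q$ observations. If $\epsilon$ has a bounded density, then $1/Q$ is at least of order $\sigma$.

Table 1 covers the three error families simulated by Cai, Gu and Kenney. The rates there do not depend on $\ell$, so the margin in (4) plays no role. Thus $k_{\rm lik}^{1-2s}$ is exactly the minimax rate over $\mathcal F(1)$, jointly in $n$ and $\sigma$, and the conditions in the fourth column are necessary for any estimator. With $m=n$ pure errors, Theorem 2 replaces $n$ by a quantity of order at least $n/(\sigma\log n)$. The advantage over kernel estimators then persists for normal errors and for beta errors with $a\ge2$.

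Part of the gain comes from the window, which a kernel estimator cannot use. Theorem 3(a) does not cover Fourier estimates that are post-processed using the support.

For Laplace errors and arbitrary distributions on a bounded interval, Xiong, Ju and Rao (2026) proved Wasserstein consistency of the nonparametric MLE for $\sigma$ up to about $n^{3/16}$. They also proved that uniform consistency is impossible once $\sigma$ is of order $n^{1/2}$. Table 1 shows that uniformly consistent estimation is possible exactly when $\sigma=o(n^{1/3})$. For sufficiency, add independent noise with a smooth, narrowly supported density to each $Y_i$. After rescaling, this puts the latent density in $\mathcal F(1)$ for some $R$, and the added noise can be shrunk slowly. For necessity, $\mathcal F(1)$ is compact in $L^2$, so the Wasserstein and $L^2$ metrics are uniformly equivalent on it.

## 6 Conclusion

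The single quantity (3) governs the difficulty of deconvolution for arbitrary errors, and a penalised likelihood with a fixed penalty attains it. Zeros of the characteristic function, supersmoothness, discreteness, heavy-tailed errors and low SNR need no separate treatment.

Several questions remain. We have not proved the theorem for the P-MLE without pooling and a movable window. The order $s$ of the penalty is matched to the smoothness class, and we do not address adaptation to $s$ or latent densities of unbounded support. We do not know how far the factor $L$ in Theorem 2 can be reduced. Finally, our constants are not explicit, so the results do not predict performance at a given small sample size.

# Supplementary Appendix

We prove the upper bound in a form that allows the error distributions to be slightly wrong, as Theorem 2 requires.

**Proposition 4.** *Let $\lambda\ge1$, $\ell>1$ and $f\in\mathcal F(1)$. Suppose that the $Y_i$ are independent, with densities $q_i$ satisfying*
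$$\frac1\lambda\sum_{i=1}^n\int\big(\sqrt{q_i}-\sqrt{f*\mu_i}\big)^2\le B. \tag{5}$$
*Then $\mathbb E\min(1,\|\hat f_\tau-f\|_2^2)\le C\,r(\ell)$ for all $\tau\in T$ outside a set of measure at most $\alpha|T|$. The constant depends only on $s,R,\ell,\alpha,B$.*

Throughout, $C$ and $c$ may change from line to line, but never depend on $n$, $\lambda$, $\tau$, $f$ or the $\mu_i$. We write $r=r(\ell)$, and $\|Z\|_{(p)}=(\mathbb E|Z|^p)^{1/p}$.

## A.1 Preliminary results

### A.1.1 Norms and notation

If $h\in\mathcal H(I)$, then $|\chi_h|^2\le\ell\|h\|_2^2$. So the frequencies $|t|\le\pi/(2\ell)$ carry at most half of $\|h\|_2^2$. Hence $\psi(h)^{1/2}$ is equivalent to the Sobolev norm $\|h\|_{H^s}$, and $\|h\|_\infty^2\le C\psi(h)$.

By the Cauchy–Schwarz inequality $D_\mu(v)\le\|v\|_2^2$, so $\|\cdot\|_I$ is a Hilbert norm on $\mathcal H_0=\mathcal H_0(I)$. For any orthonormal basis $(\varphi_k)$, the supremum in (3) equals $\sum_k\varphi_k(x)^2$. Therefore
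$$r=\sum_k\|\varphi_k\|_2^2\le C,\qquad \|v\|_2^2\le r\|v\|_I^2 . \tag{6}$$

In Sections A.1–A.4 we add $\tau$ to all observations. The window becomes $I=[0,\ell]$ and the true density becomes $f_\tau=f(\cdot-\tau)$, which is supported in $[\eta,\ell-\eta]$. Condition (5) is unaffected. Fix $\gamma$ with $1/2<\gamma<\min(1,s-1)$. Fourier inversion gives
$$\|f_\tau\|_\infty\le C,\qquad\|f_\tau-f_{\tau'}\|_\infty\le C|\tau-\tau'|^\gamma. \tag{7}$$

Define two finite measures on the set of pairs $z=(i,y)$. The measure $M$ has density $\lambda^{-1}\{(f_\tau+w)*\mu_i\}(y)$, and
$$\hat M=\lambda^{-1}\sum_i\big(\delta_{(i,Y_i)}+\delta_{(i,Y_i^*)}\big).$$
For $u,v\in C(I)$, extended by zero, put
$$a_z(v)=\frac{(v*\mu_i)(y)}{\{(f_\tau+w)*\mu_i\}(y)},\qquad S_\tau(u,v)=\int a(u)a(v)\,dM,\qquad \hat S(u,v)=\int a(u)a(v)\,d\hat M .$$
Then $|a_z(v)|\le\ell\|v\|_\infty$, and $\int a(v)\,dM=0$ for $v\in\mathcal H_0$. Since $1/\ell\le f_\tau+w\le C$ on $I$, the inner product $\langle u,v\rangle_\tau=\psi(u,v)+S_\tau(u,v)$ on $\mathcal H_0$ satisfies
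$$c\|v\|_I^2\le\langle v,v\rangle_\tau\le C\|v\|_I^2. \tag{8}$$
After dividing by $\lambda$ and dropping a constant, the criterion (1) becomes
$$J(h)=-\int\log\{1+a(h-f_\tau)\}\,d\hat M+\tfrac12\psi(h).$$

### A.1.2 A moment inequality

**Lemma 5.** *Assume (5). For $p\ge2$ and any bounded measurable function $\Phi(z)$ with values in a Euclidean space,*
$$\Big\|\int\Phi\,d(\hat M-M)\Big\|_{(p)}\le C_p\big(\|\Phi\|_{L^2(M)}+\sup|\Phi|\big),$$
*where $C_p$ does not depend on the dimension.*

*Proof.* Let $\bar M=\mathbb E\hat M$. Adding $w*\mu_i$ to two densities reduces the difference of their square roots. So the square roots of the densities of $\bar M$ and $M$ are within $\sqrt B$ in $L^2$. The triangle and Cauchy–Schwarz inequalities give
$$\|\Phi\|_{L^2(\bar M)}\le\|\Phi\|_{L^2(M)}+\sqrt B\sup|\Phi|,\qquad\Big|\int\Phi\,d(\bar M-M)\Big|\le\sqrt B\big(\|\Phi\|_{L^2(M)}+\|\Phi\|_{L^2(\bar M)}\big).$$

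Independent centred vectors $Z_j$ in a Hilbert space, with $|Z_j|\le b$, satisfy
$$\Big\|\sum Z_j\Big\|_{(p)}\le C_p\Big\{\Big(\sum\mathbb E|Z_j|^2\Big)^{1/2}+b\Big\}$$
(Ledoux and Talagrand, 1991, Theorem 6.20). Apply this to $\int\Phi\,d(\hat M-\bar M)$. Since $\lambda\ge1$, we can take $b=2\sup|\Phi|$, and $\sum\mathbb E|Z_j|^2\le\|\Phi\|^2_{L^2(\bar M)}$. ∎

### A.1.3 Averaging over translations

Let $h_0$ minimise $\psi$ among the elements of $\mathcal H(I)$ with integral 1. Then $\psi(h_0,v)=0$ for $v\in\mathcal H_0$. Put $d_\tau=f_\tau-h_0$. For a finite signed measure $\nu$ on $I$, write $\nu(v)=\int v\,d\nu$ and
$$|\nu|_\psi=\sup_{v\in\mathcal H_0,\ \psi(v)\le1}\nu(v),\qquad|\nu|_I=\sup_{v\in\mathcal H_0,\ \|v\|_I\le1}\nu(v).$$

**Lemma 6.** *(i) For every $\nu$, $\int_T\nu(d_\tau)^2d\tau\le C|\nu|_\psi^2$.*

*(ii) Let $(\nu_\tau)_{\tau\in T}$ be continuous in total variation, with $|\nu_\tau|_\psi\le A$ and $|\nu_\tau-\nu_{\tau'}|_\psi\le A|\tau-\tau'|^\gamma$. Then $\int_T\nu_\tau(d_\tau)^2d\tau\le CA^2$.*

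*Proof.* (i) Let $\nu'=\nu-\nu(h_0)1_I\,dx$, so that $\nu(d_\tau)=\nu'(f_\tau)$. For $h\in\mathcal H(I)$, the function $h-h_0\int h$ is the $\psi$-orthogonal projection of $h$ onto $\mathcal H_0$. Hence
$$|\nu'(h)|=\Big|\nu\Big(h-h_0\int h\Big)\Big|\le|\nu|_\psi\,\psi(h)^{1/2}.$$

Choose a smooth function $\kappa$, supported in the interior of $I$ and equal to 1 on $[\eta,\ell-\eta]$. Multiplication by $\kappa$ maps $H^s(\mathbb R)$ boundedly into $\mathcal H(I)$. By duality,
$$\int\langle t\rangle^{-2s}|\chi_{\kappa\nu'}(t)|^2dt\le C|\nu|_\psi^2 .$$
For $\tau\in T$ we have $\nu(d_\tau)=\int f(x-\tau)\kappa(x)\,\nu'(dx)$. As a function of $\tau\in\mathbb R$, the right side has a Fourier transform of modulus $|\chi_f||\chi_{\kappa\nu'}|\le R\langle t\rangle^{-s}|\chi_{\kappa\nu'}|$. Plancherel's identity gives (i).

(ii) Divide $T$ into $2^j$ equal intervals, and let $\tau_j$ be the left endpoint of the one containing $\tau$. By continuity,
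$$\nu_\tau(d_\tau)=\nu_{\tau_0}(d_\tau)+\sum_{j\ge0}(\nu_{\tau_{j+1}}-\nu_{\tau_j})(d_\tau).$$
As $\tau$ varies, the measure in the $j$th term takes at most $2^{j+1}$ values, each of $\psi$-norm at most $CA2^{-j\gamma}$. Applying (i) to each value bounds the $L^2(T)$ norm of this term by $CA2^{j(1/2-\gamma)}$. These bounds are summable because $\gamma>1/2$. ∎

## A.2 Constructing the linearised estimator

Define $\zeta,\bar v\in\mathcal H_0$ by
$$\langle\zeta,v\rangle_\tau=\int a(v)\,d\hat M,\qquad\langle\bar v,v\rangle_\tau=S_\tau(d_\tau,v)\qquad(v\in\mathcal H_0).$$
The linearised estimator is $h_1=h_0+\bar v+\zeta$. Its error is
$$u=h_1-f_\tau=\zeta+b_\tau,$$
where $b_\tau=\bar v-d_\tau$ is non-random. From the definitions,
$$\psi(h_1,v)=\int a(v)\,d\hat M-S_\tau(u,v)\qquad(v\in\mathcal H_0). \tag{9}$$

**Lemma 7.** *For every finite signed measure $\nu$ on $I$ and every $p\ge2$,*
$$\|\nu(\zeta)\|_{(p)}\le C_p|\nu|_I,\qquad\int_T\nu(b_\tau)^2d\tau\le C|\nu|_I^2 .$$

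*Proof.* Let $k_\tau\in\mathcal H_0$ satisfy $\langle k_\tau,v\rangle_\tau=\nu(v)$ on $\mathcal H_0$. By (8), $\|k_\tau\|_I\le C|\nu|_I$. We have $\nu(\zeta)=\int a(k_\tau)\,d(\hat M-M)$, so Lemma 5 gives the first bound.

Let $\nu_\tau=\nu-S_\tau(k_\tau,\cdot)$. This is a bounded functional on $C(I)$, and hence a finite signed measure. We have
$$\nu(b_\tau)=S_\tau(d_\tau,k_\tau)-\nu(d_\tau)=-\nu_\tau(d_\tau).$$
On $\mathcal H_0$, $\nu_\tau$ equals $\psi(k_\tau,\cdot)$. So $|\nu_\tau|_\psi\le\|k_\tau\|_I$ and $|\nu_\tau-\nu_{\tau'}|_\psi\le\|k_\tau-k_{\tau'}\|_I$.

By (7), the ratio of $(f_\tau+w)*\mu_i$ to $(f_{\tau'}+w)*\mu_i$ is $1+O(|\tau-\tau'|^\gamma)$. Hence, for $v,v'\in C(I)$,
$$|(S_\tau-S_{\tau'})(v,v')|\le C|\tau-\tau'|^\gamma S_\tau(v,v)^{1/2}S_\tau(v',v')^{1/2}.$$
Since $\langle k_\tau-k_{\tau'},v\rangle_\tau=(S_{\tau'}-S_\tau)(k_{\tau'},v)$ on $\mathcal H_0$, it follows that
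$$\|k_\tau-k_{\tau'}\|_I\le C|\tau-\tau'|^\gamma|\nu|_I .$$
The last two displays also show that $\nu_\tau$ is continuous in total variation. Lemma 6(ii) gives the second bound. ∎

Taking $\nu=\delta_x$ and integrating over $x$ gives
$$\mathbb E\|\zeta\|_2^2\le Cr,\qquad\int_T\|b_\tau\|_2^2\,d\tau\le Cr. \tag{10}$$

## A.3 Constructing a multiscale basis

Let $G_j=\{k\ell2^{-j}:0\le k\le2^j\}$, and let $W_j$ be the set of $v\in\mathcal H_0$ that vanish on $G_j$. Then $W_0=\mathcal H_0$ and $\bigcap_jW_j=\{0\}$. Let $V_j$ be the orthogonal complement of $W_{j+1}$ in $W_j$, for the norm $\|\cdot\|_I$. Thus $\mathcal H_0=\bigoplus_{j\ge0}V_j$ and $\dim V_j\le2^j$. These spaces do not depend on $\tau$.

Fix $\beta\in(0,1)$ and $s'$ with $3/2+\beta<s'<s$, and put $\theta=(1-s'/s)/2$.

**Lemma 8.** *There is a constant $C_1$ such that, with $\delta=C_1r^\theta$,*
$$\|v\|_\infty\le\delta\,2^{-j(1+\beta)}\|v\|_I\qquad\text{for all }v\in W_j .$$

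*Proof.* By Sobolev embedding, interpolation and (6), the $\beta$-Hölder constant of $v'$ is at most
$$C\|v\|_{H^{s'}}\le C\|v\|_2^{1-s'/s}\|v\|_{H^s}^{s'/s}\le Cr^\theta\|v\|_I .$$
By Rolle's theorem, both $v$ and $v'$ vanish somewhere in each closed cell of $G_j$. Integrating $v'$ over the cell gives the bound. ∎

The error $u$ need not lie in $\mathcal H_0$, so we extend the projections onto the $V_j$ to continuous functions. Let $(\varphi_{jk})_k$ be an orthonormal basis of $V_j$. The functional $\langle\cdot,\varphi_{jk}\rangle_I$ vanishes on $W_{j+1}$. It is therefore given by a signed measure $\nu_{jk}$ on $G_{j+1}$, and $|\nu_{jk}|_I=1$. For $g\in C(I)$ vanishing at the endpoints, define
$$P_jg=\sum_k\nu_{jk}(g)\varphi_{jk},\qquad[g]=\sum_{j\ge0}2^{-j(1+\beta)/2}\|P_jg\|_I .$$

Given $j_0$, choose $v\in\mathcal H_0$ equal to $g$ on $G_{j_0}$. Then $P_jg=P_jv$ for $j<j_0$, so $\sum_{j<j_0}P_jg=g$ on $G_{j_0}$. If $[g]<\infty$, the series $\sum_jP_jg$ converges uniformly by Lemma 8, and its sum agrees with $g$ on a dense set. Hence
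$$g=\sum_jP_jg,\qquad\|g\|_\infty\le\delta[g]. \tag{11}$$

By Lemma 7, both the $p$th moment norm of $\|P_j\zeta\|_I$ and the $L^2(T)$ norm of $\|P_jb_\tau\|_I$ are $O(2^{j/2})$. Summing over $j$ gives
$$\big\|[\zeta]\big\|_{(p)}\le C_p,\qquad\int_T[b_\tau]^2d\tau\le C. \tag{12}$$

**Lemma 9.** *For each $\tau$ there is a random variable $\Delta$, with $\|\Delta\|_{(p)}\le C_p\delta$ for all $p\ge2$, such that the following hold whenever $v\in\mathcal H_0$ and $[g]<\infty$:*

*(i) $|(\hat S-S_\tau)(v,v)|\le\Delta\|v\|_I^2$;*

*(ii) $|(\hat S-S_\tau)(g,v)|\le\Delta[g]\,\|v\|_I$;*

*(iii) if $\Delta\le1$, then $\|a(g)\|_{L^4(\hat M)}^2\le C\delta[g]^2$.*

*Proof.* Let $A_j(z)$ be the vector $(a_z(\varphi_{jk}))_k$. Its length is the supremum of $a_z$ over the unit ball of $V_j$. So Lemma 8 and (8) give
$$\sup|A_j|\le C\delta2^{-j(1+\beta)},\qquad\|A_j\|_{L^2(M)}\le C2^{j/2}.$$
Let $\Delta_{jj'}$ be the Frobenius norm of $\int A_jA_{j'}^{\mathsf T}\,d(\hat M-M)$. Apply Lemma 5, using the supremum bound for the factor with the larger index, and recalling that $\delta\le C$. This gives
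$$\|\Delta_{jj'}\|_{(p)}\le C_p\,\delta\,2^{-(1/2+\beta)\max(j,j')}.$$
Put $\Delta=\sum_{j,j'}2^{j(1+\beta)/2}\Delta_{jj'}$. Then
$$\|\Delta\|_{(p)}\le C_p\delta\sum_{j,j'}2^{-\beta\max(j,j')/2}\le C_p\delta .$$

By (11), $|(\hat S-S_\tau)(g,v)|\le\sum_{j,j'}\Delta_{jj'}\|P_jg\|_I\|P_{j'}v\|_I$. Now $\|P_jv\|_I\le\|v\|_I$ and $\|P_jg\|_I\le2^{j(1+\beta)/2}[g]$, which gives (i) and (ii).

If $\Delta\le1$, then $\hat S(v,v)\le C\|v\|_I^2$ by (i) and (8). Therefore
$$\|a(P_jg)\|_{L^4(\hat M)}\le\|a(P_jg)\|_{L^2(\hat M)}^{1/2}\,\sup|a(P_jg)|^{1/2}\le C\delta^{1/2}2^{-j(1+\beta)/2}\|P_jg\|_I .$$
Summing over $j$ gives (iii). ∎

## A.4 Proving the upper bound

*Proof of Proposition 4.* We may assume that $\delta$ is below any fixed small constant. Otherwise $r\ge c$, and the claim is trivial.

By (10), (12) and Markov's inequality, all $\tau$ outside a set of measure at most $\alpha|T|$ satisfy $\|b_\tau\|_2^2\le Cr$ and $[b_\tau]\le C$. Fix such a $\tau$, and let
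$$E=\{\Delta\le\delta^{1/2},\ [u]\le\delta^{-1/4}\}.$$
Taking $p=4/\theta$ in (12) and Lemma 9 gives $P(E^c)\le C\delta^{p/4}\le Cr$.

Suppose that $E$ occurs, and let $v\in\mathcal H_0$ with $\|v\|_I=1$. For $0\le t\le1$, (11) and Lemma 8 give
$$\|u+tv\|_\infty\le\delta^{3/4}+\delta\le1/(2\ell).$$
So $h_1+tv$ satisfies the constraints, and $|a(u+tv)|\le1/2$. Using (9) and the identity $(1+x)^{-1}=1-x+x^2/(1+x)$,
$$\frac{d}{dt}J(h_1+tv)\Big|_{t=0}=(\hat S-S_\tau)(u,v)-\int\frac{a(u)^2a(v)}{1+a(u)}\,d\hat M .$$
By Lemma 9 and the Cauchy–Schwarz inequality, this is at most $\Delta[u]+C\delta[u]^2\le C\delta^{1/4}$ in absolute value. On the other hand, for $0\le t\le1$,
$$\frac{d^2}{dt^2}J(h_1+tv)\ge\tfrac49\hat S(v,v)+\psi(v)\ge\tfrac49\big(\langle v,v\rangle_\tau-\Delta\big)\ge c .$$

Hence $J(h_1+v)>J(h_1)$ for every such $v$. By convexity, the minimiser $\hat f$ satisfies $\|\hat f-h_1\|_I\le1$, and (6) gives $\|\hat f-h_1\|_2^2\le r$. Therefore
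$$\mathbb E\min(1,\|\hat f-f_\tau\|_2^2)\le P(E^c)+3\big(r+\mathbb E\|\zeta\|_2^2+\|b_\tau\|_2^2\big)\le Cr .\qquad∎$$

*Proof of Theorem 1(a).* The first claim is Proposition 4 with $\lambda=1$ and $B=0$.

For the second, let $T_0$ be the set of good positions when $\alpha=1/4$. Truncation gives $\mathbb E\|\bar f_\tau-f\|_2^2\le Cr$ for $\tau\in T_0$. Put $\rho=\|\check f-f\|_2$. The difference $\|\bar f_\tau-\check f\|_2-\|\bar f_\tau-f\|_2$ is at least $\rho-2\|\bar f_\tau-f\|_2$ on $T_0$, and at least $-\rho$ elsewhere. Its integral over $T$ is non-positive, so
$$\rho\le\frac4{|T|}\int_{T_0}\|\bar f_\tau-f\|_2\,d\tau .$$
Squaring and taking expectations gives $\mathbb E\rho^2\le Cr$. ∎

## A.5 Proving the lower bound

*Proof of Theorem 1(b).* The argument is a continuous form of Assouad's method.

Place $I$ in the interior of $[0,\ell']$. Let $f_0$ be a smooth density on $\mathbb R$ that is positive exactly on $(0,\ell')$, obtained by dilating a fixed such density on $(0,1)$. We choose $R_0$ so that $|\chi_{f_0}|\le\frac12R_0\langle t\rangle^{-s}$.

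Let $\kappa\ge0$ be smooth, supported in $(0,\ell')$ and equal to 1 on $I$. Let $\phi_1,\phi_2,\dots$ be the real trigonometric basis of $L^2[0,\ell']$, in order of frequency. Put
$$g_j=j^{-s}\kappa\,(\phi_j-c_j),\qquad c_j=\int\kappa\phi_j\Big/\int\kappa .$$
Each $g_j$ has integral zero, and $\sum_j\|g_j\|_\infty\le C$. Since $\chi_\kappa$ decays faster than any power, $\sum_j|\chi_{g_j}(t)|\le C\langle t\rangle^{-s}$. So for a small constant $c_0$ and every $\xi\in[-2,2]^{\mathbb N}$, the function
$$f_\xi=f_0+c_0\sum_j\xi_jg_j$$
lies in $\mathcal F(\ell')$ and is at least $c$ on $I$.

Let the $\xi_j$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. The square root of this density is Lipschitz on $\mathbb R$, and squared Hellinger distance is subadditive over products. So shifting $\xi$ by a square-summable sequence $d$ changes its distribution by at most $C\|d\|_2$ in total variation.

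Any $v\in\mathcal H_0(I)$ has a uniformly convergent expansion $\sum v_j\phi_j$, with $\sum j^{2s}v_j^2\le C\psi(v)$. We have $v=\kappa v$ and $\sum v_jc_j=0$. Hence
$$v=c_0\sum_jd_jg_j,\qquad d_j=j^sv_j/c_0,\qquad\|d\|_2\le C\|v\|_I. \tag{13}$$

By the spectral theorem, $(\mathcal H_0,\|\cdot\|_I)$ has an orthonormal basis $(\varphi_k)$ that is also orthogonal in $L^2$. Put $\rho_k=\|\varphi_k\|_2^2$, so that $\sum\rho_k=r$. Draw $\xi$ from the prior and the data $Y$ from $f_\xi$. Let
$$Z_k=Z_k(\xi,Y)=\rho_k^{-1}\int(\tilde f-f_\xi)\varphi_k .$$
Bessel's inequality gives $\|\tilde f-f_\xi\|_2^2\ge\sum\rho_kZ_k^2$.

Fix $k$, and let $d$ correspond to $\varphi_k$ in (13). For $|x|\le c$ we have $f_{\xi+xd}=f_\xi+x\varphi_k$ and $Z_k(\xi+xd,Y)=Z_k(\xi,Y)-x$. The squared Hellinger distance between the distributions of $Y$ under $f_\xi$ and $f_{\xi+xd}$ is at most
$$x^2\sum_i\int\frac{(\varphi_k*\mu_i)^2}{f_\xi*\mu_i}\le Cx^2\sum_iD_{\mu_i}(\varphi_k)\le Cx^2 .$$
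Together with the bound for the prior, this shows that $(\xi+xd,Y)$ and $(\xi,Y)$ have distributions within $C|x|$ in total variation. The same is then true of $Z_k-x$ and $Z_k$.

Consider the $q$ disjoint translates of $(-b,b)$ by $0,2b,\dots,2(q-1)b$, where $qb$ is small. Each has probability at least $P(|Z_k|<b)-Cqb$, so
$$P(|Z_k|<b)\le1/q+Cqb .$$
Choose $q$ and then $b$ to make this at most $\alpha/2$ for every $k$. By Markov's inequality, $\sum_k\rho_k1\{|Z_k|<b\}\le r/2$ with probability at least $1-\alpha$. On that event $\|\tilde f-f_\xi\|_2^2\ge b^2r/2$. This holds on average over $\xi$, so it holds for some $\xi$. ∎

## A.6 Using a pure error sample

*Proof of Theorem 2.* We show that $\hat\mu$ has three properties with high probability, and then apply Proposition 4.

*The number of occupied intervals.* Let $p_k=\mu([k,k+1))$. Then
$$L=\sum_k\{1-(1-p_k)^m\}\ge c\sum_k\min(1,mp_k).$$
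The occupation indicators have non-positive covariances, so $\operatorname{Var}\hat L\le L$. Also $\hat L\ge1$. By the inequalities of Markov and Chebyshev, $cL\le\hat L\le CL$ with probability at least $1-\alpha/6$. In that case $cN\le n/\lambda\le CN$.

*The Hellinger distance.* Put $g=f*\mu$ and $\hat g=f*\hat\mu$. Then $\mathbb E\hat g=g$ and $\operatorname{Var}\hat g\le Cg/m$, so
$$\mathbb E\big(\sqrt{\hat g}-\sqrt g\big)^2\le\min(2g,\ C/m).$$
On $[k,k+1)$ we have $g\le C(p_{k-1}+p_k)$. Therefore
$$N\,\mathbb E\int\big(\sqrt{\hat g}-\sqrt g\big)^2\le CNL/m\le C. \tag{14}$$

*The rate for $\hat\mu$.* Fix $x\in I$. Let $k\in\mathcal H_0$ represent evaluation at $x$ for the squared norm $\psi+ND_\mu$. Then $k(x)=\psi(k)+ND_\mu(k)$ is the integrand in (3). Put
$$\phi=N\frac{k*\mu}{1_I*\mu},\qquad\Xi(x')=\int\phi(x'+e)\,(\mu-\hat\mu)(de).$$
The function $\phi$ is bounded, and $\int\phi^2\,(1_I*\mu)\le Nk(x)$. For $v\in\mathcal H_0$,
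$$v(x)=\psi(k,v)+\int\phi\,(v*\hat\mu)+\int_Iv\,\Xi .$$
By the Cauchy–Schwarz inequality,
$$\frac{v(x)^2}{\psi(v)+ND_{\hat\mu}(v)}\le C\Big\{\psi(k)+\frac1N\int\phi^2\,(1_I*\hat\mu)+\int_I\Xi^2\Big\}.$$
The right side does not depend on $v$. Its expectation is at most $Ck(x)$, because $\mathbb E\hat\mu=\mu$, $N\le m$ and
$$\mathbb E\int_I\Xi^2\le\frac1m\int\phi^2\,(1_I*\mu).$$
Integrating over $x$ gives
$$\mathbb E\,r_N(\ell,\hat\mu)\le C\,r_N(\ell,\mu). \tag{15}$$

Apply Markov's inequality to (14) and (15). With probability at least $1-\alpha/2$ over the pure errors, (5) holds with $\mu_i=\hat\mu$, $q_i=g$ and a constant $B$, and also $r_{n/\lambda}(\ell,\hat\mu)\le Cr_N(\ell,\mu)$. Now apply Proposition 4 conditionally on the pure errors, with $\alpha/4$ in place of $\alpha$, followed by Markov's inequality. ∎

## A.7 Proving the comparison with Fourier methods

### A.7.1 General errors

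*Proof of Theorem 3(a).* We follow the calculation of Watson and Leadbetter (1963). The risk of a kernel estimator is
$$\frac1{2\pi}\int\Big\{|\chi_K\chi_\mu-1|^2|\chi_f|^2+\frac1n|\chi_K|^2\big(1-|\chi_f\chi_\mu|^2\big)\Big\}dt .$$

The Beta$(s,s+1)$ density $f_1$ has $|\chi_{f_1}(t)|\sim c|t|^{-s}$ as $|t|\to\infty$. So $|\chi_{f_1}|\ge c\langle t\rangle^{-s}$ for $|t|\ge t_0$, for some $t_0\ge1$. A smooth density $f_2$ supported in $[0,1/t_0]$ has $|\chi_{f_2}|\ge1/2$ for $|t|\le t_0$. Increase $R_0$ so that both densities lie in $\mathcal F(1)$. Averaging their risks replaces $|\chi_f|^2$ by a function $A(t)\ge c\langle t\rangle^{-2s}$ with $\sup_{|t|\ge1}A(t)<1$.

If $|t|\ge1$ or $|\chi_\mu(t)|^2\le1/2$, then $1-A|\chi_\mu|^2\ge c$. Minimising over the value of $\chi_K(t)$ shows that the integrand is then at least $c/(n|\chi_\mu|^2+\langle t\rangle^{2s})$. The remaining frequencies contribute at most $4/n$ to $F_n(\mu)$, while those with $1\le|t|\le2$ contribute at least $c/n$. ∎

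*Proof of Theorem 3(b).* For any positive function $W$, Fourier inversion and the Cauchy–Schwarz inequality give
$$v(x)^2\le\frac1{4\pi^2}\int\frac{dt}W\int|\chi_v|^2W\,dt. \tag{16}$$
Since $1_I*\mu\le Q$, we have $\|v\|_I^2\ge c\int|\chi_v|^2W$ with $W=(n/Q)|\chi_\mu|^2+\langle t\rangle^{2s}$. ∎

### A.7.2 The three error families

We now prove Theorem 3(c). In each case $n|\chi_\mu(t)|^2\le C\langle t\rangle^{2s}$ for $|t|\ge k_{\rm ker}$; for beta errors this follows from (19) below. This gives the lower bound on $F_n(\mu)$.

For the upper bounds on $r$ we use
$$\int\frac{dt}{x\langle t\rangle^{-2a}+\langle t\rangle^{2s}}\le C\big(1+x^{1/(2s+2a)}\big)^{1-2s}\qquad(x\ge0). \tag{17}$$

For the lower bounds, (6) shows that $r\ge ck^{1-2s}$ whenever
$$\psi(v)+nD_\mu(v)\le Ck^{2s}\|v\|_2^2\quad\text{on a $k$-dimensional subspace of }\mathcal H_0. \tag{18}$$
Fix a smooth function $\omega\ne0$ with integral zero, supported in an interval of length $\ell/3$. Let $U_k$ be the span of $k$ non-overlapping translates of $\omega(kx)$ in the middle third $I'$ of $I$. For $g\in U_k$ and integers $j\ge0$, we have $\|g^{(j)}\|_2=c_jk^j\|g\|_2$ with constants $c_j>0$. By interpolation, $\psi(g^{(j)})\le Ck^{2s+2j}\|g\|_2^2$.

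**Laplace errors.** Here $Q\le C/\sigma$ and $|\chi_\mu(t)|^2\ge\sigma^{-4}\langle t\rangle^{-4}$. Part (b) and (17) give the upper bound.

For the lower bound, take $v=g-\sigma^2g''$ with $g\in U_k$. Then $v*\mu=g$, $\|v\|_2\ge c\sigma^2k^2\|g\|_2$ and $\psi(v)\le Ck^{2s}\|v\|_2^2$. Also $1_I*\mu\ge c/\sigma$ on $I$. Hence $D_\mu(v)\le C\sigma^{-3}k^{-4}\|v\|_2^2$, and (18) holds with $k=\lceil k_{\rm lik}\rceil$.

**Beta errors.** Take $I=[0,\ell]$, and put $q=a+b-1$. On $[0,1]$ the density of $\epsilon$ is a polynomial $p$ of degree $q-1$. Write $A_j=p^{(j-1)}(0)$ and $B_j=p^{(j-1)}(1)$. Then $A_j=0$ for $j<a$, $A_a\ne0$, and $B_j=0$ for $j<b$. Integration by parts gives
$$\mathbb Ee^{-z\epsilon}=\sum_{j=1}^qz^{-j}(A_j-e^{-z}B_j). \tag{19}$$
Since $a\le b$, there is a constant $z_0>0$ such that $|\mathbb Ee^{-z\epsilon}|\ge c|z|^{-a}$ whenever $\operatorname{Re}z\ge z_0$. Also
$$(1_I*\mu)(y)\le P(\sigma\epsilon\le y)\le C\sigma^{-a}e^{2z_0y}.$$
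Put $\tilde v(x)=e^{-z_0x}v(x)$. Plancherel's identity gives
$$D_\mu(v)\ge c\sigma^a\int|\chi_{\tilde v}(t)|^2\,\big|\mathbb Ee^{-\sigma(z_0-it)\epsilon}\big|^2dt\ge c\sigma^{-a}\int|\chi_{\tilde v}(t)|^2\langle t\rangle^{-2a}dt .$$
We also have $\psi(v)\ge c\|\tilde v\|_{H^s}^2$. Applying (16) to $\tilde v$, and then (17), gives the upper bound.

For the lower bound, take $v=g^{(q)}$ with $g\in U_k$. Then
$$v*\mu=\sum_{j=a}^q\sigma^{-j}A_jg^{(q-j)}-\sum_{j=b}^q\sigma^{-j}B_jg^{(q-j)}(\cdot-\sigma).$$
The first sum has norm at most $C(\sigma k)^{-a}\|v\|_2$ and is supported in $I'$, where $1_I*\mu\ge c\sigma^{-a}$. The second has norm at most $C(\sigma k)^{-b}\|v\|_2$ and is supported in $\sigma+I'$, where $1_I*\mu\ge c\sigma^{-b}$. So $D_\mu(v)\le C\sigma^{-a}k^{-2a}\|v\|_2^2$, and (18) holds with $k=\lceil k_{\rm lik}\rceil$.

**Normal errors.** Centre $I$ at zero, and put $\Lambda=\log(e\sigma^2\log n)$. Let $k\ge1$. For a polynomial $p$ of degree at most $k$, there is a polynomial $\phi$ with $\mathbb E\phi(x+\sigma\epsilon)=p(x)$. Its Hermite expansion gives
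$$\mathbb E\phi(x+\sigma\epsilon)^2=\sum_{j\le k}\frac{\sigma^{2j}p^{(j)}(x)^2}{j!}.$$
By the Cauchy–Schwarz inequality and the $L^2$ Markov inequality $\|p'\|_{L^2(I)}\le Ck^2\|p\|_{L^2(I)}$,
$$\Big(\int pv\Big)^2=\Big(\int\phi\,(v*\mu)\Big)^2\le(C\sigma^2k^4)^k\,\|p\|_{L^2(I)}^2D_\mu(v).$$

Let $p_j$ be the orthonormal Legendre polynomials on $I$. By (6) and Parseval's identity,
$$r=\sum_{j\ge0}\ \sup_{0\ne v\in\mathcal H_0}\frac{(\int p_jv)^2}{\|v\|_I^2}.$$
By Jackson's inequality, for $j\ge1$ the $L^2(I)$ distance from $v$ to the polynomials of degree below $j$ is at most $Cj^{-s}\|v\|_{H^s}$. So the $j$th term is also at most $Cj^{-2s}$. Therefore
$$r\le\frac{(k+1)(C\sigma^2k^4)^k}n+Ck^{1-2s}.$$
Take $k=\lfloor c\log n/\Lambda\rfloor$ with $c$ small. The first term is then at most a constant times the second, which gives the upper bound. If this $k$ is zero, use $r\le C$.

For the lower bound, consider those $v\in U_{2k}$ whose moments $m_j=\int x^jv$ vanish for $j<k$. They form a space of dimension at least $k$. Let $\phi_\sigma$ be the density of $\mu$. By Jensen's inequality, $1_I*\mu\ge c\phi_\sigma$. The Hermite expansion of $(v*\mu)/\phi_\sigma$ gives
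$$D_\mu(v)\le C\int\frac{(v*\mu)^2}{\phi_\sigma}=C\sum_{j\ge k}\frac{m_j^2}{\sigma^{2j}j!}\le\Big(\frac{C}{\sigma^2k}\Big)^k\|v\|_2^2 .$$
Take $k=\lceil C'k_{\rm lik}\rceil$. Since $\sigma^2k_{\rm lik}\ge e^{\Lambda-1}/\Lambda\ge ce^{\Lambda/2}$, a large enough $C'$ gives
$$(\sigma^2k/C)^k\ge e^{k\Lambda/2}\ge n .$$
So (18) holds, and the proof of Theorem 3 is complete. ∎
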